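\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the states that the core fails to dominate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91A12; Secondary 52C35, 91B24}

\begin{abstract}
The failure set of a balanced game consists of the states outside the core that no core element dominates. The core is stable if this set is empty, and we call it locally stable if this set stays away from it. For almost all balanced games, we characterize local stability by one linear system at each vertex of the core. We then show that local stability does not imply stability. Up to homeomorphism, the failure sets of locally stable cores are exactly the compact polyhedra, and all of them occur in market games without blind spots. Finally, core stability has no combinatorial characterization: there are two twelve-player games whose coalitional hyperplanes define the same sign vectors, and only one of them has a stable core. When \(n\geq 12\) is a multiple of four, any description of core stability for \(n\) players by finitely many linear inequalities has an inequality involving more than \(n^2/16\) coalitions. This quadratic order is optimal.
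\end{abstract}

\maketitle

\section{Introduction}

Von Neumann and Morgenstern~\cite{vNM} asked two things of a standard of behavior: it should not contradict itself, and it should defeat every outcome that it rejects. The core always meets the first demand. When it also meets the second, it is called \emph{stable}. The question of when this happens goes back to Gillies~\cite{Gillies}.

\medskip

Laplace Mermoud~\cite{LM} reads this question as one about coalition formation. In his model, the grand coalition forms if the initial state belongs to the core or is dominated by a core element. We call the set of all the other states the \emph{failure set}. He identifies a part of it, the \emph{blind spots}, and shows that they can be recognized from the collection of aggrieved coalitions alone, whatever the amounts at stake. Two questions follow. What does the whole failure set look like? And can its emptiness also be recognized from the set systems that the game generates?

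\medskip

There are good reasons to expect a simple answer. The classical sufficient conditions for core stability are convexity (Shapley~\cite{Shapley71}), largeness (Sharkey~\cite{Sharkey}) and extendability (Kikuta and Shapley~\cite{KS}). Each of them depends only on which coalitions can be satisfied, or exactly satisfied, at the same time. Simple criteria are known for assignment games~\cite{SR} and for flow games on simple networks~\cite{FFLS}. Besides, the core and the sets that it dominates via the various coalitions are convex, so one might hope to slide any failure towards the core and to observe it on the boundary. For general games, however, the characterization of Grabisch and Sudh\"olter~\cite{GS} uses two nested levels of balancedness, and is much more involved than the Bondareva--Shapley Theorem.

\medskip

In this paper we find what the boundary of the core does decide, and we show that it does not decide stability. Call the core \emph{locally stable} if it dominates all the other states in some neighborhood of itself. We prove three results.
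\begin{itemize}
\item[\(\circ\)] For nondegenerate games, which include almost all balanced games, the core is locally stable if and only if a linear system attached to each of its vertices is solvable. This system depends only on the coalitions that are tight at the vertex (Theorem~\ref{th:local}).
\item[\(\circ\)] The failure set of a locally stable core is a compact polyhedron, and it is subject to no other topological restriction. Every finite simplicial complex is the failure set of a game with a locally stable core and no blind spot, and its homotopy type occurs on an open set of games (Theorem~\ref{th:universal}).
\item[\(\circ\)] Two games can generate exactly the same patterns of aggrieved, tight and overpaid coalitions, although only one of them has a stable core. For infinitely many \(n\), a linear test of core stability needs an inequality involving on the order of \(n^2\) coalitions, whereas \(n+1\) coalitions per inequality suffice for nonemptiness of the core (Theorem~\ref{th:combinatorial}).
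\end{itemize}
In particular, no further condition on the feasible collections of a game can complete the blind spot criterion into a characterization of core stability.

\medskip

Failure sets have long been used in the theory of stable sets, notably in Lucas's game without a solution~\cite{Lucas}. Our second result is in the spirit of Shapley's stable set with an arbitrary closed component~\cite{Shapley59}. There the arbitrary set is a part of one solution among many, whereas here it is determined by the game. Throughout, as in the definition of a stable set, we allow a single domination. Reaching the core in several steps~\cite{BRS} or along a flow~\cite{LMflow} is a different problem.

\medskip

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:local} characterizes local stability. In Section~\ref{sec:brokerage} we introduce \emph{brokerage games}, whose failure sets can be computed exactly. We use them in Section~\ref{sec:failure} to prove the other two results, and Section~\ref{sec:market} carries the construction over to market games and flow games.

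\section{Preliminaries}\label{sec:prelim}

Let \(N\) be a set of \(n\geq 2\) players, and let \(\calN\) be the set of its nonempty subsets, the \emph{coalitions}. A \emph{game} is a function \(v\colon 2^N\to\bbR\) with \(v(\emptyset)=0\), which we view as a point of \(\bbR^{\calN}\). We write \(x(S)=\sum_{i\in S}x_i\), and \(\one^S\) for the indicator vector of \(S\). The set of \emph{states}, or \emph{preimputations}, and the \emph{core} are
\begin{align*}
X(v)&=\{x\in\bbR^N\mid x(N)=v(N)\},\\
C(v)&=\{x\in X(v)\mid x(S)\geq v(S)\text{ for all }S\in\calN\}.
\end{align*}
The game is \emph{balanced} if its core is nonempty. An \emph{imputation} is a state with \(x_i\geq v(\{i\})\) for all \(i\). A \emph{side payment} is a vector \(\sigma\in\bbR^N\) with \(\sigma(N)=0\). The \emph{excess} of \(S\) at \(x\) is \(e_S(x)=v(S)-x(S)\), and
\[
\phi(x)=\{S\in\calN\mid e_S(x)>0\},\qquad \calT(x)=\{S\in\calN\setminus\{N\}\mid e_S(x)=0\}
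\]
are the collections of \emph{aggrieved} and of \emph{tight} coalitions.

\begin{definition}[von Neumann and Morgenstern~\cite{vNM}]
A state \(z\) \emph{improves} a state \(x\) on \(S\) if \(z_i>x_i\) for all \(i\in S\). It \emph{dominates} \(x\) via \(S\) if, in addition, \(z(S)\leq v(S)\).
\end{definition}

If a core element \(z\) dominates \(x\) via \(S\), then \(S\) is aggrieved at \(x\) and tight at \(z\).

\begin{definition}
The \emph{failure set} \(F(v)\) of a balanced game is the set of states outside the core that no core element dominates. The core is \emph{stable} if \(F(v)=\emptyset\), and \emph{locally stable} if it has a neighborhood disjoint from \(F(v)\).
\end{definition}

A collection \(\calC\) is \emph{feasible} if its \emph{region} \(\{x\in X(v)\mid\phi(x)=\calC\}\) is nonempty.

\begin{definition}[Laplace Mermoud~\cite{LM}]
The region of a nonempty feasible collection \(\calC\) is a \emph{blind spot} if there is no side payment \(\sigma\) that is positive at every player of some \(S\in\calC\) and satisfies \(\sigma(T)\geq0\) for all \(T\in\calC\).
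\end{definition}

\begin{remark}\label{rem:blind}
If a core element \(z\) improves \(x\) on a coalition of \(\phi(x)\), then \(x\) lies in no blind spot, as \(\sigma=z-x\) shows. In particular, blind spots are contained in \(F(v)\).
\end{remark}

A collection is \emph{balanced} on \(N\) if \(\one^N\) is a combination of its indicator vectors with positive coefficients, and \emph{unbalanced} if it contains no balanced collection. A collection is unbalanced if and only if some side payment \(\sigma\) has \(\sigma(S)>0\) for all its members \(S\)~\cite{Billera}.

\medskip

A \emph{translate} of \(v\) is a game \(S\mapsto v(S)+a(S)\) with \(a\in\bbR^N\). Its core, failure set and blind spots are those of \(v\), translated by \(a\).

\medskip

We now make precise what we mean by a combinatorial property of a game.

\begin{definition}
The \emph{sign vectors} of \(v\) are the vectors \((\operatorname{sign}e_S(x))_{S\in\calN}\), where \(x\) ranges over \(\bbR^N\). Two games on \(N\) are \emph{combinatorially equivalent} if they have the same sign vectors.
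\end{definition}

Equivalent games have the same feasible collections, and the same ones among them define blind spots. They also have the same tight collections at the vertices of the core, and at the vertices of the core of every subgame. A \emph{circuit} is a nonzero vector \(c\in\bbR^{\calN}\) with \(\sum_S c_S\one^S=0\) whose support is minimal for this property.

\begin{lemma}\label{lem:circuits}
If \(\sum_S c_Sv(S)\) and \(\sum_S c_Sv'(S)\) have the same sign for every circuit \(c\), then \(v\) and \(v'\) are combinatorially equivalent.
\end{lemma}

\begin{proof}
Prescribing a sign vector amounts to asking that each \(x(S)\) lie in an interval \(I_S\), equal to \((-\infty,v(S))\), \(\{v(S)\}\) or \((v(S),\infty)\). By~\cite[Theorem~22.6]{Rock}, this is impossible if and only if some circuit \(c\) satisfies \(\sum_S c_S\xi_S>0\) for all choices of \(\xi_S\in I_S\). For a given sign vector and a given circuit, the latter condition depends only on the sign of \(\sum_Sc_Sv(S)\).
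\end{proof}

There are finitely many \emph{circuit hyperplanes} \(\{v\mid\sum_Sc_Sv(S)=0\}\). Call a balanced game \emph{nondegenerate} if, for each \(z\in C(v)\), the vectors \(\one^S\) with \(S\in\calT(z)\cup\{N\}\) are linearly independent. Every degenerate game lies on a circuit hyperplane, so almost all balanced games are nondegenerate.

\section{What can be read at the vertices of the core?}\label{sec:local}

To enforce a core element, a coalition must improve the payments of its members, claim no more than its excess, and still cover the excesses of the other coalitions. The next definition asks for one list of excesses at which every coalition of a collection can do so.

\begin{definition}
A collection \(\calC\) is \emph{negotiable}, with positive \emph{weights} \((\omega_S)_{S\in\calC}\), if for each \(S\in\calC\) there is a side payment \(\sigma\) such that
\begin{equation}\label{eq:negotiable}
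\sigma_i>0\ \ (i\in S),\qquad \sigma(S)=\omega_S,\qquad \sigma(T)\geq\omega_T\ \ (T\in\calC).
\end{equation}
\end{definition}

Negotiability is the solvability of one linear system in the weights and the side payments, and it does not involve the game. It passes to subcollections, with the same weights. It implies that \(\calC\cup\{\{i\}\mid i\in S\}\) is unbalanced for every \(S\in\calC\). The criterion of~\cite{LM} for not being a blind spot asks for this unbalancedness for one \(S\) only.

\begin{example}
Let \(N=\{1,2,3,4\}\) and \(\calC=\{\{1,2\},\{1,3\},\{1,4\}\}\). The side payment \((3,1,-2,-2)\) and its analogues show that \(\calC\cup\{\{i\}\mid i\in S\}\) is unbalanced for every \(S\in\calC\). Yet \(\calC\) is not negotiable. Indeed, \eqref{eq:negotiable} gives \(\sum_T\omega_T\leq\sum_T\sigma(T)=2\sigma_1<2\omega_S\), which fails for the coalition of least weight.
\end{example}

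\begin{theorem}\label{th:local}
Let \(v\) be a nondegenerate balanced game.
\begin{enumerate}
\item The core is locally stable if and only if \(\calT(z)\) is negotiable for every vertex \(z\) of the core.
\item If these collections are negotiable with weights \(\omega_S\) that do not depend on the vertex, then the core is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
For every \(z\in C(v)\), the collection \(\calT(z)\) is contained in the tight collection of a vertex. The negotiability assumptions therefore extend to all core elements.

\medskip

(1) Let \(z\in C(v)\), and let \(\calT(z)\) be negotiable with weights \(\omega\). Fix a solution \(\sigma^S\) of~\eqref{eq:negotiable} for each \(S\in\calT(z)\). If a state \(x\notin C(v)\) is close to \(z\), then \(\phi(x)\subseteq\calT(z)\). Choose \(S\in\calT(z)\) maximizing \(\rho=e_S(x)/\omega_S\), so that \(\rho>0\). The state \(x+\rho\sigma^S\) dominates \(x\) via \(S\) and aggrieves no coalition of \(\calT(z)\). It tends to \(z\) with \(x\), so it belongs to the core once \(x\) is close enough to \(z\). This proves sufficiency.

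\medskip

Conversely, let the core be locally stable, let \(z\) be a vertex, and put \(\calC=\calT(z)\). By nondegeneracy, for each \(\omega\in\bbR^{\calC}\) there is a unique side payment \(\tau_\omega\) with \(\tau_\omega(T)=\omega_T\) for all \(T\in\calC\). Let \(\Omega\) be the standard simplex of \(\bbR^{\calC}\). For \(S\in\calC\), let \(U_S\) be the set of those \(\omega\in\Omega\) for which~\eqref{eq:negotiable} has a solution. Then \(\omega_S>0\) on \(U_S\). The set \(U_S\) is open in \(\Omega\), because a solution \(\sigma\) for \(\omega\) gives the solution \(\sigma+\tau_{\omega'-\omega}\) for any nearby \(\omega'\).

These sets cover \(\Omega\). Indeed, for \(\omega\in\Omega\) and small \(\varepsilon>0\), the state \(x=z-\varepsilon\tau_\omega\) lies outside the core and is dominated by a core element \(z'\) via some \(S\in\calC\). Then \((z'-x)/\varepsilon\) solves~\eqref{eq:negotiable}.

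Shrink the \(U_S\) to closed sets that still cover \(\Omega\). Each face of \(\Omega\) is covered by the sets indexed by its own vertices. By the Knaster--Kuratowski--Mazurkiewicz Lemma~\cite{KKM}, all the sets have a common point, and its coordinates are the required weights.

\medskip

(2) Let \(x\notin C(v)\) be a state. The last core element on a segment from the core to \(x\) has a tight coalition that is aggrieved at \(x\). Among the coalitions that are tight at some core element, we can thus choose \(S\) maximizing \(\rho=e_S(x)/\omega_S\), and we have \(\rho>0\). Let \(z\) maximize the concave function \(\mu(z)=\min_{i\in S}(z_i-x_i)\) on the face of the core where \(S\) is tight. We claim that \(\mu(z)>0\), which means that \(z\) dominates \(x\).

Take \(\sigma\) as in~\eqref{eq:negotiable} for \(\calT(z)\) and \(S\), and put \(z'=x+\rho\sigma\). Then \(\mu(z')>0\), the coalition \(S\) is tight at \(z'\), and no coalition of \(\calT(z)\) is aggrieved at \(z'\). A short step from \(z\) towards \(z'\) stays in the face. If \(\mu(z)\leq0\), this step increases \(\mu\), a contradiction.
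\end{proof}

Nondegeneracy was used only for the necessity in~(1). It is needed there: an additive game has a stable core, and its tight collection is not negotiable.

\begin{remark}
A game is \emph{extendable}~\cite{KS} if every core element of every subgame extends to a core element of the game. Every nondegenerate extendable game satisfies the assumption of~(2), with \(\omega_S=n^{|S|}\).

To see this, let \(z\) be a vertex and \(S\in\calT(z)\). The nonempty sets \(T\setminus S\), for \(T\in\calT(z)\), form an unbalanced collection on \(N\setminus S\). Otherwise some \(c=\sum_{T\in\calT(z)}\lambda_T\one^T-\one^N\), with \(\lambda\geq0\), vanishes outside \(S\). Since \(z\) minimizes \(\langle c,\cdot\rangle\) on the core, extendability implies that its restriction to \(S\) does so on the core of the subgame. Then \(c\) is spanned by the vectors \(\one^T\) of the tight subcoalitions of \(S\), contrary to nondegeneracy. Now give \(\omega_S/|S|\) to each member of \(S\), at the expense of \(N\setminus S\). Adding a large side payment within \(N\setminus S\) that benefits every nonempty \(T\setminus S\) yields~\eqref{eq:negotiable}.
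\end{remark}

For nondegenerate games, stability thus lies between two combinatorial conditions: one system of weights for all the vertices, and one for each vertex. We will see that it coincides with no combinatorial condition. Before that, we record what local stability does imply. By a \emph{compact polyhedron} we mean a finite union of convex polytopes.

\begin{proposition}\label{prop:compact}
If the core is locally stable, then \(F(v)\) is a compact polyhedron.
\end{proposition}

\begin{proof}
We first show that each player \(i\) receives \(v(\{i\})\) at some core element, a fact known for stable cores since Gillies~\cite{Gillies}. Let \(z\) minimize \(z_i\) on the core. Take a small amount from \(i\) and share it equally among the other players. The resulting state lies outside the core, so a core element \(z'\) dominates it via some \(S\), necessarily containing \(i\). We have \(z'(S)\leq z(S)\), and \(z'_j>z_j\) for \(j\in S\setminus\{i\}\). Since \(z'_i\geq z_i\), this forces \(S=\{i\}\), and \(z'_i=v(\{i\})\). Hence the core dominates every state that is not an imputation, and \(F(v)\) is bounded.

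The set of states that the core dominates via a given coalition is open. By Fourier--Motzkin elimination, it is defined by finitely many linear inequalities. The complement \(C(v)\cup F(v)\) of the union of these sets is therefore a finite union of closed convex polyhedra. Each of them is connected, so by local stability it lies either in \(C(v)\) or in \(F(v)\).
\end{proof}

\section{Brokerage games}\label{sec:brokerage}

In the games of this section, several firms employ workers who can also sign contracts with outside brokers. Low wages make these contracts attractive, and so make the brokers expensive to satisfy. A firm can enforce a core element only if its excess pays for a sufficient rise in its wages. The numbers are chosen so that cooperation fails only when the wages are too low in all the firms at once, which never happens near the core.

\medskip

Fix an integer \(q\geq2\), and let the indices \(j\) and \(k\) range over \(\{0,\dots,q\}\). The players are \emph{brokers} \(b_k\), \emph{managers} \(m_j\), and a set \(I\) of \emph{workers}, partitioned into \emph{teams} \(A_j\). Each team has two distinguished workers \(f_j\neq g_j\), and it is \emph{plain} if it has no other. The coalition \(T_j=A_j\cup\{m_j\}\) is a \emph{firm}. For all \(k\) and \(j\) we are given a nonempty family \(\calA_{kj}\) of subsets of \(A_j\), where
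\[
\calA_{0j}=\{\{g_j\}\},\qquad \calA_{1j}=\{A_j\setminus\{g_j\}\},
\]
and where, for \(k\geq2\), every member of \(\calA_{kj}\) contains \(f_j\) but not \(g_j\). The coalitions \(\{b_k\}\cup A\) with \(A\in\calA_{kj}\) are the \emph{contracts}. If \(A_j\) is plain, then \(b_k\) has a single contract with it, whose worth we denote by \(\beta_{kj}\).

\begin{definition}
Let \(h>0\), \(B=(q+1)h\) and \(H=(q+2)h\). A game \(v\) on these players is a \emph{brokerage game} if the following conditions hold.
\begin{enumerate}
\item[(B1)] Each single worker and each firm has worth \(0\), each single broker has worth \(-B\), and each single manager has worth less than \(-nH\).
\item[(B2)] The worths of the contracts and the number \(D\coloneqq-v(N)\) lie in \((-h,h)\).
\item[(B3)] Every other coalition \(S\) has \(v(S)<\sum_{i\in S}v(\{i\})\).
\item[(B4)] Any \(q\) teams include two plain teams \(A_j\) and \(A_{j'}\) for which the numbers \(\beta_{kj}-\beta_{kj'}\), \(k=1,\dots,q\), are not all equal.
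\end{enumerate}
\end{definition}

\begin{remark}\label{rem:open}
The equalities in~(B1) only normalize the game. After a small perturbation of \(v\), they are restored by a small translation, which is determined first on the workers and brokers and then on the managers. All the other conditions are open. Thus every game close to a brokerage game is a translate of a nearby brokerage game.
\end{remark}

For a vector of wages \(y\in\bbR^I_+\), define
\begin{align*}
G_{kj}(y)&=\max_{A\in\calA_{kj}}\bigl(v(\{b_k\}\cup A)-y(A)\bigr), & G_k(y)&=\max_j G_{kj}(y),\\
\Psi_j(y)&=D+\sum_kG_{kj}(y), & \Psi(y)&=D+\sum_kG_k(y).
\end{align*}
We apply these functions to an imputation through its restriction to \(I\). An imputation \(x\) aggrieves no contract if and only if \(x_{b_k}\geq G_k(x)\) for all \(k\). In this case we call it \emph{admissible}. Writing \(e_j\) for \(e_{T_j}\), we get from \(x(N)=-D\) that
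\begin{equation}\label{eq:budget}
\sum_je_j(x)=D+\sum_kx_{b_k}\geq\Psi(x)\qquad\text{for every admissible }x.
\end{equation}
In particular, \(\Psi_j\leq\Psi\leq0\) on the core.

\begin{lemma}\label{lem:gap}
For every \(y\in\bbR^I_+\) and every \(j_0\), we have \(\sum_{j\neq j_0}\Psi_j(y)<q\Psi(y)\).
\end{lemma}

\begin{proof}
We have \(\Psi_j(y)\leq\Psi(y)\), with equality only if \(G_{kj}(y)=G_k(y)\) for all \(k\). If equality holds for two plain teams \(A_j\) and \(A_{j'}\), then \(\beta_{kj}-\beta_{kj'}=y_{f_j}-y_{f_{j'}}\) for all \(k\geq1\). By~(B4), equality cannot hold for \(q\) teams.
\end{proof}

\begin{lemma}\label{lem:domination}
A brokerage game is balanced, and its core dominates every state that is not admissible. It dominates an admissible state \(x\) if and only if
\begin{equation}\label{eq:firm}
q\,e_j(x)>\max\{0,\Psi_j(x)\}\qquad\text{for some }j.
\end{equation}
\end{lemma}

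\begin{proof}
We first explain how to build core elements. Let \(y\in\bbR^I_+\) satisfy \(y(A_j)\leq-v(\{m_j\})\) for all \(j\). Extend it to \(z\in\bbR^N\) by
\[
z_{m_j}=-y(A_j),\qquad z_{b_k}=\max\{-B,G_k(y)\}.
\]
Then \(z(S)\geq v(S)\) for every \(S\neq N\). If moreover
\begin{equation}\label{eq:completion}
D+\sum_kz_{b_k}\leq0,
\end{equation}
then \(z(N)\leq v(N)\), and giving the surplus to any one player yields a core element. We call it a \emph{completion} of \(y\). Since \(D<h\) and \(z_{b_k}<h\), condition~\eqref{eq:completion} holds as soon as some \(z_{b_k}\) equals \(-B\). This is the case if \(b_k\) is \emph{idle}, by which we mean that each contract of \(b_k\) contains a worker paid at least \(H\).

\medskip

\emph{Singletons.} Pay \(H\) to every worker. All the brokers are idle, so the game is balanced. If the surplus goes to a manager, every broker receives \(-B\). Next, lower the wage of one worker \(i\) to \(0\). If \(i\) is one of the \(g_j\), then \(b_1\) stays idle, and otherwise \(b_0\) does. Hence some completion pays \(0\) to \(i\). Alternatively, raise the wages of \(A_j\) from \(H\) until their sum is \(-v(\{m_j\})\). Some completion then pays \(v(\{m_j\})\) to \(m_j\). Every singleton is thus tight somewhere in the core, and the core dominates every state that is not an imputation.

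\medskip

\emph{Contracts.} Let \(x\) be an imputation that aggrieves a contract, and choose an inclusion-minimal aggrieved contract \(S=\{b_k\}\cup A\). Let \(x'\in\bbR^S\) be obtained by adding \(e_S(x)/|S|\) to the payment of each member of \(S\). Then \(x'_{b_k}>-B\) and \(x'(A)<H\). Let \(y\) equal \(x'\) on \(A\) and \(H\) on the other workers. The contracts of \(b_k\) strictly contained in \(S\) are not aggrieved at \(x\), and those not contained in \(S\) have a worker paid \(H\). Hence \(\max\{-B,G_k(y)\}=x'_{b_k}\). The broker \(b_1\) is idle if \(k=0\), and \(b_0\) is idle otherwise. A completion that gives the surplus to a manager agrees with \(x'\) on \(S\), so it dominates \(x\).

\medskip

\emph{Firms.} Let \(x\) be admissible. Only firms can be aggrieved at \(x\). Suppose that a core element \(z\) dominates \(x\) via \(T_j\), and put \(\delta=z-x\). Then \(0<\delta(A_j)<e_j(x)\). Since \(\Psi_j(z)\leq0\),
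\[
\Psi_j(x)\leq\Psi_j(x)-\Psi_j(z)\leq\delta_{g_j}+q\,\delta(A_j\setminus\{g_j\})<q\,e_j(x),
\]
which gives~\eqref{eq:firm}.

Conversely, let~\eqref{eq:firm} hold for \(j\). Choose a positive vector \(\delta\in\bbR^{T_j}\) with \(\delta(T_j)=e_j(x)\) and \(q\delta_{f_j}\geq\Psi_j(x)\). Let \(y\) equal \(x+\delta\) on \(A_j\) and \(H\) on the other workers. Then \(-y(A_j)=x_{m_j}+\delta_{m_j}>v(\{m_j\})\), and \(\Psi_j(y)\leq\Psi_j(x)-q\delta_{f_j}\leq0\). The extension of \(y\) has \(z_{b_k}=\max\{-B,G_{kj}(y)\}\). Either one of these numbers is \(-B\), or the left-hand side of~\eqref{eq:completion} equals \(\Psi_j(y)\). In both cases \eqref{eq:completion} holds. A completion that gives the surplus to a broker dominates \(x\) via \(T_j\).
\end{proof}

The failure set is now governed by a single function of the wages. Put
\[
\ell(y)=\sum_j\Psi_j(y)-q\Psi(y),\qquad Y(v)=\{y\in\bbR^I_+\mid\ell(y)\geq0\}.
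\]

\begin{proposition}\label{prop:brokerage}
Let \(v\) be a brokerage game.
\begin{enumerate}
\item The failure set consists of the admissible states \(x\) with \(q\,e_j(x)\leq\Psi_j(x)\) for all \(j\). Every firm is aggrieved at these states.
\item The core is locally stable.
\item Restriction to \(I\) maps \(F(v)\) onto \(Y(v)\), and is a homotopy equivalence.
\item Every \(x\in F(v)\) is improved on an aggrieved firm by a core element. In particular, the game has no blind spot.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let \(x\in F(v)\). By Lemma~\ref{lem:domination}, it is admissible and \(q\,e_j(x)\leq\max\{0,\Psi_j(x)\}\) for all \(j\). Some firm is aggrieved, so \(\Psi(x)>0\). Suppose that \(\Psi_{j_0}(x)\leq0\). Then \eqref{eq:budget} gives
\[
q\Psi(x)\leq\sum_{j\neq j_0}\max\{0,\Psi_j(x)\}.
\]
Each of the \(q\) terms is at most \(\Psi(x)\), so \(\Psi_j(x)=\Psi(x)\) for all \(j\neq j_0\). This contradicts Lemma~\ref{lem:gap}. Hence every \(\Psi_j(x)\) is positive, and the stated inequalities hold.

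Conversely, an admissible \(x\) that satisfies them is not dominated by the core. By~\eqref{eq:budget} and Lemma~\ref{lem:gap}, for every \(j_0\),
\[
q\,e_{j_0}(x)\geq q\Psi(x)-\sum_{j\neq j_0}\Psi_j(x)>0.
\]
Thus every firm is aggrieved, and \(x\in F(v)\).

\medskip

(2) By~(1), the set \(F(v)\) is closed. Its complement is a neighborhood of the core.

\medskip

(3) Summing the inequalities in~(1) and using~\eqref{eq:budget} shows that \(\ell\geq0\) on \(F(v)\). Conversely, let \(y\in Y(v)\). Lemma~\ref{lem:gap} gives \(\Psi_j(y)>0\) for all \(j\). By~(B2), it follows that \(G_{kj}(y)>-B\) for all \(k\). For \(k=0\) and \(k=1\), this yields
\begin{equation}\label{eq:bounds}
y_{g_j}<H,\qquad y(A_j\setminus\{g_j\})<H.
\end{equation}
Extend \(y\) to a vector \(x\) by paying \(G_k(y)\) to \(b_k\), and by paying the managers so that
\[
q\,e_j(x)=\Psi_j(y)-\frac{\ell(y)}{q+1}.
\]
Then \(\sum_je_j(x)=\Psi(y)\), so \(x\) is a state. As \(\Psi_j(y)<H\), we have \(x_{m_j}=-e_j(x)-y(A_j)>-3H\). Hence \(x\) is admissible, and it belongs to \(F(v)\) by~(1). We have built a continuous section of the restriction map. The fibers of this map are convex by~(1), so \(F(v)\) retracts onto the image of the section along straight lines.

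\medskip

(4) By~(B4), some team \(A_j\) is plain. Let \(z\) be the completion that pays \(H\) to all the workers and gives the surplus to \(m_j\). Then
\[
z_{m_j}=(q+1)B-D-2H>(q^2-4)h\geq0.
\]
For \(x\in F(v)\), we have \(x_{m_j}=-e_j(x)-x(A_j)<0\). Together with~\eqref{eq:bounds}, this shows that \(z\) improves \(x\) on \(T_j\). We conclude by Remark~\ref{rem:blind}.
\end{proof}

\section{Failure sets}\label{sec:failure}

The function \(\ell\) is a difference of two convex functions, which leaves much freedom for the shape of \(Y(v)\). For a simplicial complex \(\calK\) on a finite nonempty vertex set \(V\), let
\[
|\calK|=\bigl\{t\in\bbR^V_+\bigm| t(V)=1\text{ and }\{i\mid t_i>0\}\in\calK\bigr\}
\]
be its standard realization.

\begin{theorem}\label{th:universal}
Let \(\calK\) be a simplicial complex on a finite nonempty set \(V\).
\begin{enumerate}
\item There is a balanced game on a set \(N\supseteq V\), with a locally stable core and no blind spot, whose failure set is a translate of \(|\calK|\subseteq\bbR^V\subseteq\bbR^N\).
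\item There is a nonempty open subset of \(\bbR^{\calN}\) in which every game is balanced, has a locally stable core and no blind spot, and has a failure set homotopy equivalent to \(|\calK|\).
\end{enumerate}
Consequently, the failure sets of locally stable cores are, up to homeomorphism, exactly the compact polyhedra.
\end{theorem}

\begin{proof}
(1) Let \(M_2,\dots,M_s\) be the minimal subsets of \(V\) that are not faces of \(\calK\), with \(s=1\) if there is none. Put \(q=\max\{4,s\}\), \(h=q^2\) and \(D=q(q-1)\). Let \(A_1=\{f_1,g_1\}\cup V\), and let the other teams be plain. The contracts are as follows.
\begin{itemize}
\item[\(\circ\)] Each contract \(\{b_0,g_j\}\) has worth \(0\).
\item[\(\circ\)] For \(k\geq1\) and \(j\neq1\), the contract \(\{b_k,f_j\}\) has worth \(0\) if \(j\in\{0,k\}\), and \(-1\) otherwise.
\item[\(\circ\)] The contract \(\{b_1,f_1\}\cup V\) has worth \(1\).
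\item[\(\circ\)] For \(2\leq k\leq s\), the contracts of \(b_k\) with \(A_1\) are the sets \(\{b_k,f_1,i\}\) with \(i\in M_k\). For \(k>s\), the only one is \(\{b_k,f_1\}\). All of these have worth \(-1\).
\end{itemize}
Choose the other worths according to~(B1) and~(B3). Any \(q\) teams include two teams \(A_j\) and \(A_{j'}\) with \(j,j'\geq2\). For these, \(\beta_{kj}-\beta_{kj'}\) equals \(1\) if \(k=j\) and \(-1\) if \(k=j'\). Hence (B4) holds, and we have a brokerage game \(v\).

\medskip

For \(y\in\bbR^I_+\), write \(p_j=y_{f_j}\) and \(p'_j=y_{g_j}\). Let \(t\) be the restriction of \(y\) to \(V\), and put
\[
r=1-t(V),\qquad \pi=\sum_{k=2}^s\min_{i\in M_k}t_i.
\]
Thus \(t\in|\calK|\) if and only if \(r=\pi=0\). Each \(b_k\) with \(k\geq1\) has contracts of worth \(-1\) with exactly \(q-1\) teams. Therefore
\begin{align*}
\sum_j\Psi_j&=(q+1)D-q(q-1)+r-\pi-q\sum_jp_j-\sum_jp'_j,\\
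\Psi&=D-\min_jp'_j+\sum_{k\geq1}G_k.
\end{align*}
Since \(D=q(q-1)\), we obtain
\begin{equation}\label{eq:four}
-\ell=\pi+\Bigl(\sum_jp'_j-q\min_jp'_j\Bigr)+q\sum_{k\geq2}(p_k+G_k)+\bigl(q(p_0+p_1+G_1)-r\bigr).
\end{equation}

We claim that all four terms are nonnegative. This is clear for the first. The second is at least \(\max_jp'_j\), because there are \(q+1\) teams. For \(k\geq2\), we have \(G_k\geq\max\{-p_k,-p_0\}\), and so \(p_k+G_k\geq\max\{0,p_k-p_0\}\). Finally, \(G_1\geq\max\{r-p_1,-p_0\}\), so the fourth term is at least
\[
q\max\{r+p_0,p_1\}-r.
\]
This number is positive if \(r\neq0\), and equals \(q\max\{p_0,p_1\}\) if \(r=0\).

Hence \(\ell\leq0\), and \(\ell=0\) forces \(\pi=r=0\), \(p'=0\), \(p_0=p_1=0\), and then \(p=0\). Conversely, if \(p=p'=0\) and \(t\in|\calK|\), then every \(G_k\) vanishes, and \eqref{eq:four} gives \(\ell=0\). We have shown that
\[
Y(v)=\{y\mid p=p'=0\text{ and }t\in|\calK|\}.
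\]
On this set, \(\Psi_0=D\) and \(\Psi_j=D-q+1\) for \(j\geq1\). Since \(\ell=0\) on \(F(v)\), equality holds there in~\eqref{eq:budget} and in Proposition~\ref{prop:brokerage}(1). Every \(x\in F(v)\) therefore pays \(0\) to the brokers and \(-\Psi_j/q-x(A_j)\) to \(m_j\). These payments do not depend on \(t\), because \(t(V)=1\). Thus \(F(v)\) is a translate of \(|\calK|\). The other assertions follow from Proposition~\ref{prop:brokerage}.

\medskip

(2) Consider the brokerage games \(w\) with the same players and contracts as \(v\). A \emph{selection} \(a\) picks one member of each family \(\calA_{kj}\). In the expression \(\ell=\sum_j\Psi_j-q\Psi\), replace each maximum \(G_{kj}\) occurring in a \(\Psi_j\) by its selected term, and leave \(\Psi\) unchanged. The resulting function \(\ell_a\) is concave and piecewise affine, and \(\ell=\max_a\ell_a\). Hence \(Y(w)\) is the union of the sets \(Y_a(w)=\{y\geq0\mid\ell_a(y)\geq0\}\), which are convex polytopes by~\eqref{eq:bounds}.

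For a nonempty set \(R\) of selections, put
\[
\mu_R(w)=\max_{y\geq0}\ \min_{a\in R}\ell_a(y).
\]
This is the value of a linear program, and \(\mu_R(v)\leq0\). A change in the worths changes the \(\ell_a\) by at most a fixed multiple of its size, uniformly in \(y\). So \(\mu_R\) is finite and continuous. The polytopes \(Y_a(w)\), \(a\in R\), have a common point if and only if \(\mu_R(w)\geq0\).

Increasing \(D\) by \(\varepsilon\) increases every \(\mu_R\) by \(\varepsilon\). For small \(\varepsilon>0\), the resulting game has \(\mu_R>0\) whenever \(\mu_R(v)=0\), and \(\mu_R<0\) whenever \(\mu_R(v)<0\). These strict inequalities hold for all nearby \(w\). For such \(w\), the families \((Y_a(w))_a\) and \((Y_a(v))_a\) have the same nerve. A finite union of convex polytopes is homotopy equivalent to its nerve~\cite[Section~10]{Bjorner}, so \(Y(w)\) is homotopy equivalent to \(|\calK|\). Proposition~\ref{prop:brokerage} and Remark~\ref{rem:open} now give~(2).

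\medskip

The last assertion follows from~(1) and Proposition~\ref{prop:compact}. Indeed, every nonempty compact polyhedron can be triangulated, and the empty set is the failure set of any stable core.
\end{proof}

The failure sets of Theorem~\ref{th:universal} cannot be seen near the core. One could still hope to detect them from the whole arrangement of coalitional hyperplanes, including its distant regions. The next theorem rules this out.

\medskip

A \emph{linear test} of core stability for \(n\) players is a Boolean combination of finitely many strict or weak affine inequalities in the worths, which a balanced game satisfies if and only if its core is stable. An inequality \emph{involves} the coalitions whose coefficients in it are nonzero.

\begin{theorem}\label{th:combinatorial}
Let \(n\geq12\) be a multiple of four.
\begin{enumerate}
\item There are two combinatorially equivalent, nondegenerate balanced games with \(n\) players, of which exactly one has a stable core. Both have a locally stable core and no blind spot.
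\item Every linear test of core stability for \(n\) players has an inequality that involves more than \(n^2/16\) coalitions.
\end{enumerate}
On the other hand, for every \(n\geq2\) there is a linear test in which each inequality involves at most \((n+1)^2\) coalitions.
\end{theorem}

\begin{proof}
Write \(n=4(q+1)\), and let all the teams be plain. Take \(h=q^2-1\), and let \(v^0\) be a brokerage game with \(D=q(q-1)\) and
\[
\beta_{0j}=\begin{cases}0,&j=0,\\1,&j\neq0,\end{cases}
\qquad\qquad
\beta_{kj}=\begin{cases}1,&j=k,\\0,&j\neq k,\end{cases}\quad\text{for }k\geq1.
\]
Any two teams satisfy the requirement in~(B4). Consider a brokerage game close to \(v^0\). In this game, \(\beta_{00}=\min_j\beta_{0j}\), and \(\beta_{kk}=\max_j\beta_{kj}\) for \(k\geq1\). With \(p_j=y_{f_j}\) and \(p'_j=y_{g_j}\), we have
\[
\ell=D+\Bigl(\sum_j(\beta_{0j}-p'_j)-qG_0\Bigr)+\sum_{k\geq1}\Bigl(\sum_j(\beta_{kj}-p_j)-qG_k\Bigr).
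\]
The first bracket is at most \(\beta_{00}-p'_0\), and it equals \(\beta_{00}\) when \(p'_j=\beta_{0j}-\beta_{00}\) for all \(j\). Since \(G_k\geq\beta_{kk}-p_k\), the last sum is at most \(\sum_{k\geq1}(\sum_j\beta_{kj}-q\beta_{kk})-qp_0\), with equality at \(p=0\). The maximum of \(\ell\) on \(\bbR^I_+\) is therefore
\[
D+\beta_{00}+\sum_{k\geq1}\Bigl(\sum_j\beta_{kj}-q\beta_{kk}\Bigr).
\]
By~(B1), it equals
\begin{align*}
\Lambda(v)\coloneqq{}&\sum_jv(T_j)-v(N)+v(\{b_0,g_0\})-v(\{g_0\})-q\,v(\{f_0\})\\
&+\sum_{k\geq1}\Bigl(\sum_jv(\{b_k,f_j\})-q\,v(\{b_k,f_k\})\Bigr).
\end{align*}
In this linear form, the coefficients of the coalitions containing any given player sum to zero. Thus \(\Lambda\) is invariant under translation. Also, \(\Lambda(v^0)=0\). By Remark~\ref{rem:open} and Proposition~\ref{prop:brokerage}, there is an open neighborhood \(\calU\) of \(v^0\) in \(\bbR^{\calN}\) in which every game \(v\) is balanced, has a locally stable core and no blind spot, and satisfies
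\begin{equation}\label{eq:wall}
C(v)\text{ is stable}\iff\Lambda(v)<0.
\end{equation}

Take any finite family of affine hyperplanes different from \(\{\Lambda=0\}\). Some point of \(\calU\cap\{\Lambda=0\}\) lies on none of them. A small ball around this point meets none of them, and by~\eqref{eq:wall} it contains games with stable cores and games with unstable cores.

\medskip

(1) The support of \(\Lambda\) strictly contains the four coalitions \(\{b_k,f_j\}\) with \(k,j\in\{1,2\}\), whose indicator vectors are linearly dependent. Hence \(\{\Lambda=0\}\) is not a circuit hyperplane, and we can choose the ball to avoid all the circuit hyperplanes. Its games are nondegenerate, and they are combinatorially equivalent by Lemma~\ref{lem:circuits}.

\medskip

(2) A linear test is constant on any ball that avoids its hyperplanes. One of these hyperplanes must therefore be \(\{\Lambda=0\}\), and \(\Lambda\) involves \((q+1)^2+4=n^2/16+4\) coalitions.

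\medskip

For the upper bound, we eliminate variables twice, which is also the idea behind the two levels of~\cite{GS}. The condition that a core element \(z\) dominates \(x\) via \(S\) is a finite linear system in \(z\in\bbR^N\), in which each constraint involves at most one worth. By Helly's Theorem, it is solvable if and only if all its subsystems of at most \(n+1\) constraints are. Eliminate \(z\) from each of these subsystems. The condition \(x\in F(v)\) becomes a Boolean combination of linear inequalities in \((x,v)\), each involving at most \(n+1\) worths. Write it as a disjunction of linear systems, apply Helly's Theorem in \(x\) to each system, and eliminate \(x\) from each subsystem. Every resulting inequality involves at most \((n+1)^2\) worths.
\end{proof}

\begin{example}
For \(q=2\), we have three firms \(\{f_j,g_j,m_j\}\) and three brokers. The worths of the contracts with the three teams are \((0,1,1)\) for \(b_0\), \((0,1,0)\) for \(b_1\), and \((0,0,1)\) for \(b_2\). Take \(h=3\), and let \(D\) vary in \((-3,3)\). The core is always locally stable. The maximum of \(\ell\) is \(D-2\), so the core is stable if and only if \(D<2\).

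For \(D=2\), pay \((0,0,0)\) to the workers \(f_j\), \((0,1,1)\) to the workers \(g_j\), \((0,1,1)\) to the brokers, and \((-1,-\frac52,-\frac52)\) to the managers. The firms have excesses \((1,\frac32,\frac32)\), and \((\Psi_0,\Psi_1,\Psi_2)=(2,3,3)\). To reach the core, a firm would have to spend its whole excess on \(f_j\), which leaves nothing for its other two members. The grand coalition does not form.
\end{example}

\section{Applications to market games}\label{sec:market}

Brokerage games are not superadditive, but this is only a convenience. Recall that a game is \emph{totally balanced} if all its subgames are balanced. Shapley and Shubik~\cite{SS} proved that the totally balanced games are exactly the games of exchange markets with continuous concave utilities. Kalai and Zemel~\cite{KZ} proved that the nonnegative ones are exactly the flow games, in which the players own the arcs of a network and a coalition is worth the maximal flow through its arcs.

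\begin{theorem}\label{th:market}
For every simplicial complex \(\calK\) on a finite nonempty set, there is a game that is both a market game and a flow game, has a locally stable core and no blind spot, and whose failure set is a translate of \(|\calK|\).
\end{theorem}

\begin{proof}
Let \(v\) be the brokerage game built for Theorem~\ref{th:universal}(1). Its \emph{totally balanced cover} is
\[
\bar v(S)=\max\Bigl\{\sum_{T\subseteq S}\lambda_Tv(T)\Bigm|\lambda\geq0,\ \sum_{T\subseteq S}\lambda_T\one^T=\one^S\Bigr\},
\]
where \(T\) ranges over coalitions. This game is totally balanced, satisfies \(\bar v\geq v\) and \(\bar v(N)=v(N)\), and has the same core as \(v\)~\cite{SS}.

Every domination in \(v\) is a domination in \(\bar v\). Conversely, let a core element \(z\) dominate \(x\) via \(S\) in \(\bar v\), and let \(\lambda\) attain the maximum above. Then
\[
z(S)\leq\sum_T\lambda_Tv(T)\leq\sum_T\lambda_Tz(T)=z(S).
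\]
Thus \(z(T)=v(T)\) whenever \(\lambda_T>0\), and \(z\) dominates \(x\) via any such \(T\) in \(v\). Hence \(F(\bar v)=F(v)\), and the core of \(\bar v\) is locally stable.

A firm that is aggrieved in \(v\) is also aggrieved in \(\bar v\). By Proposition~\ref{prop:brokerage}(4) and Remark~\ref{rem:blind}, the game \(\bar v\) has no blind spot. Its translate with zero singleton worths is nonnegative and totally balanced, so it is both a market game and a flow game.
\end{proof}

In such a market, every small disturbance that takes an allocation out of the core is repaired by a single domination. The aggrieved coalitions are never in the deadlock described by a blind spot. Nevertheless, the grand coalition fails to form at some initial states. There may be exactly one such state, or any finite number of them, or they may form a torus.

\section{Concluding remarks}

We have separated a local and a global part in the problem of core stability. For nondegenerate games, the local part is combinatorial, and it is settled by the negotiability of the tight collections. The global part is not combinatorial. It depends on the sizes of the worths, through inequalities that can involve quadratically many coalitions, and the states at which it fails can form any compact polyhedron up to homeomorphism.

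\medskip

Three questions remain. Our smallest example has twelve players, and we do not know the least number for which local stability and stability differ. The open sets in Theorem~\ref{th:universal} and the pairs of games in Theorem~\ref{th:combinatorial} consist of games that are not totally balanced, and it would be interesting to find them inside the cone of market games. Finally, one may ask in which classes of games every locally stable core is stable. For the nondegenerate games of such a class, Theorem~\ref{th:local} is a complete characterization of core stability.

\end{document}
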